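\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbf{D}}
\newcommand{\tr}{\mathbf{trace}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}

\title{On the block size needed for exact recovery of sparse signals\\ via conic relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The perspective relaxations of sparse linear regression convexify one variable at a time. We ask how many variables must be convexified together to reduce the number of observations needed for exact recovery. For an $n\times p$ Gaussian design with $n\ll p$, we show that taking the convex hull of every block of $r$ variables repairs a total violation of about $rn/p$ in Dong's dual certificate, and no more. This holds for all responses and ridge parameters at once. We deduce sharp thresholds for all $r=o(p/\log^2p)$. For $k$-sparse signals with entries $\pm1$ and low noise, the optimally tuned threshold is $n\sim 2k\log\min\{p,\,p^2/(rk)\}$, and the rank-one hierarchy of Atamt\"urk and G\'omez attains it in the noiseless case. For signals with Gaussian entries the noiseless threshold is $\min\{k^3,\,k^{3/2}(p/r)^{1/2}\}\,p^{o(1)}$.
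\end{abstract}

\section{Block relaxations for sparse linear regression}

For $X\in\Rbb^{n\times p}$, $y\in\Rbb^n$ and $\rho>0$, the sparse ridge regression problem is
\[
\nu_{\ell0}:=\min_{\|\beta\|_0\le k} f(\beta),\qquad f(\beta):=\|X\beta-y\|^2+\rho\|\beta\|^2 .
\]
Pilanci, Wainwright and El Ghaoui \cite{PWG} introduced the relaxation
\begin{equation}\label{PWG}
\nu_{PWG}:=\min_{z\in[0,1]^p,\ e^Tz\le k}\ y^T\big(I_n+\rho^{-1}X\D(z)X^T\big)^{-1}y,\tag{$SDP_{PWG}$}
\end{equation}
where $e$ is the all-ones vector and $\D(z)$ is the diagonal matrix with diagonal $z$. Dong \cite{Dong} proved that the relaxation of Dong, Chen and Linderoth \cite{DCL} is at least as strong, and characterized its exactness by a diagonal dual certificate. His simulations with Gaussian $X$ showed a large saving in observations.

That certificate is diagonal because the variables are convexified separately. To treat them in blocks, call $(\zeta,\beta)$ an \emph{integer point} if $\zeta$ is binary and $\beta_i=0$ whenever $\zeta_i=0$. For $T\subseteq\{1,\dots,p\}$, let $\Hcal_T$ be the closed convex hull of the triples $(\zeta_T,\beta_T,\beta_T\beta_T^T)$ over all integer points. The relaxation of level $r$ is
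\begin{equation}\label{SDPr}
\begin{aligned}
\nu_r:=\min_{z,b,B}\ \ & y^Ty-2y^TXb+\langle X^TX+\rho I_p,\,B\rangle\\
s.t.\ \ & B\succeq bb^T,\quad e^Tz\le k,\quad (z_T,b_T,B_{TT})\in\Hcal_T\ \ \forall\,|T|\le r .
\end{aligned}\tag{$SDP_r$}
\end{equation}
Level one is the relaxation of \cite{DCL}, since $\Hcal_{\{i\}}=\{0\le z_i\le1,\ B_{ii}\ge 0,\ z_iB_{ii}\ge b_i^2\}$. The rank-one hierarchy of Atamt\"urk and G\'omez \cite{AG} replaces the hull constraints by
\begin{equation}\label{R1}
z\in[0,1]^p,\qquad \begin{bmatrix}\sum_{i\in T}z_i& b_T^T\\ b_T&B_{TT}\end{bmatrix}\succeq0\quad\forall\,|T|\le r.\tag{$R1_r$}
\end{equation}
We write $\nu_r^{R1}$ for its value.

We ask how large $r$ must be before the recovery threshold for Gaussian designs moves, and how it moves afterwards. Section \ref{sec:cert} gives necessary and sufficient conditions for exactness at level $r$ that match up to logarithmic factors. Section \ref{sec:gauss} turns them into sharp thresholds.

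The closest earlier results are the certificates of \cite{PWG,Dong}, and the observation in \cite{AG}, on small instances, that large blocks are needed when $n<p$ and there is no ridge term. Hou et al.\ \cite{HNTW} show that the SDP--RLT relaxation of this problem coincides with level one. Cifuentes and Li \cite{CL} obtain a vanishing gap for $n\gg k^2\log p$ with a global constraint on $B$, which our lower bounds do not cover. We know of no earlier recovery threshold for growing $r$. Our proofs use random sparsification, as in Maurey's empirical method. Averaging over principal submatrices and restricted isometries were used by Blekherman et al.\ \cite{BDMS} to study locally semidefinite matrices.

We begin with two elementary facts.

\begin{lemma}\label{lem:rec}
If $(z,b,B)\in\Hcal_T$ and $E\succeq0$, then $(z,b,B+E)\in\Hcal_T$.
\end{lemma}
\begin{proof}
It suffices to take $E=xx^T$. Let $t\downarrow0$ in $(1-t)(z,b,B)+t(e,\,t^{-1/2}x,\,t^{-1}xx^T)$.
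\end{proof}

\begin{proposition}\label{prop:dom}
$\nu_{\ell0}\ge\nu_r\ge\nu_r^{R1}\ge\nu_1\ge\nu_{PWG}$.
\end{proposition}
\begin{proof}
Integer points with $e^T\zeta\le k$ are feasible in (\ref{SDPr}). The constraints (\ref{R1}) are closed and convex, hold at integer points, and include those of level one. The last inequality is Proposition 1 of \cite{Dong}.
\end{proof}

For the same reason, $\nu_r$ dominates every bound obtained by splitting $f$ into a convex remainder and quadratics in at most $r$ variables, and replacing each of the latter by its convex envelope with indicators. Decompositions of this kind are studied in \cite{FGH,HGA}.

\section{Certificates of exactness at level $r$}\label{sec:cert}

Fix $S$ with $|S|=k$. Let $z^*$ be its indicator vector, and let $b^*$ minimize $f$ among vectors supported on $S$. A relaxation \emph{recovers} $S$ if $(z^*,b^*,b^*b^{*T})$ is optimal in it; for (\ref{PWG}) this means that $z^*$ is optimal. Put
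\[
Q:=I_p+\rho^{-1}X^TX,\qquad a:=\rho^{-1}X^T(y-Xb^*).
\]
Then $a_S=b^*_S$, and we assume that these entries are nonzero. For $\lambda>0$ define
\[
d_i=d_i(\lambda):=\lambda/a_i^2\quad(i\in S),\qquad d_j=d_j(\lambda):=a_j^2/\lambda\quad(j\notin S).
\]
The known certificates then read as follows.

\begin{theorem}[Corollary 2 in \cite{PWG}, Theorem 2 in \cite{Dong}]\label{thm:old}
Apart from ties, (\ref{PWG}) recovers $S$ if and only if $\max_id_i(\lambda)\le1$ for some $\lambda>0$. Level one recovers $S$ if and only if $\D(d(\lambda))\preceq Q$ for some $\lambda>0$.
\end{theorem}

From now on $X$ has i.i.d.\ $N(0,1)$ entries and $S$ is deterministic. Limits are taken as $p\to\infty$, and w.h.p.\ means with probability tending to one. We assume
\begin{equation}\label{regime}
k+\log p=o(n),\qquad n\log p+r\log^2p=o(p),
\end{equation}
and write
\[
m:=rn/p .
\]
Our main result says that $m$ is the total amount by which the $d_i$ may exceed one.

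\begin{theorem}\label{thm:main}
Assume (\ref{regime}) and fix $\eta\in(0,1)$. There are $c,C>0$, depending only on $\eta$, such that w.h.p.\ the following hold for all $y$ and $\rho$.
\begin{enumerate}
\item[(a)] (\ref{SDPr}) recovers $S$, with a unique optimal solution, if for some $\lambda>0$
\[
\max_i d_i\le(1-\eta)\Big(1+\frac n\rho\Big)\quad\text{and}\quad\sum_{i=1}^p(d_i-1+\eta)_+\le\frac{c\,m}{\log p}.
\]
\item[(b)] If (\ref{SDPr}) recovers $S$, then for some $\lambda>0$
\[
\max_i d_i\le(1+\eta)\Big(1+\frac n\rho\Big)\quad\text{and}\quad\sum_{i=1}^p(d_i-1-\eta)_+\le C\,m\log p .
\]
\end{enumerate}
\end{theorem}

The proof is in the appendix. For (a), we put the violating variables into a block together with a random sample of the others. The variance of the sampling has to be paid for by the ridge term, and this gives the budget $m$. For (b), we add to $bb^T$ a matrix that is annihilated by $X$, but dominates the covariance of a mixture of integer points on every block.

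\begin{remark}
Let $r=o(p/(n\log p))$, so that $m\log p\to0$. By (b), recovery at level $r$ forces
$\max_{j\notin S}|a_j|\le(1+2\eta)\min_{i\in S}|a_i|$ for every fixed $\eta$. This is the condition for (\ref{PWG}), up to a factor arbitrarily close to one. When $n$ is a power of $p$ below one, blocks of polynomial size are therefore needed to gain even a constant factor in the certificate, whatever the response and the ridge parameter.
\end{remark}

\section{Exact recovery thresholds for the Gaussian ensemble}\label{sec:gauss}

Let $y=X\beta^*+\gamma g_0$, where $\beta^*$ has support $S$, and $g_0\sim N(0,I_n)$, $\beta^*$ and $X$ are independent. The parameter $\rho$ is deterministic and may depend on $p$. We take
\[
k=p^{\kappa+o(1)},\quad 0<\kappa<1,\qquad r=p^{\omega+o(1)},\quad 0\le\omega\le1,\qquad r=o(p/\log^2p).
\]
The results of this section are proved in the appendix.

\subsection{Signals with entries $\pm1$}

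Let $\beta^*_S\in\{\pm1\}^k$ and $n=\lceil\alpha k\log p\rceil$ with $\alpha>0$ fixed. Suppose that
\[
u_p:=\frac{\rho}{n+\rho}\to u\in[0,1],\qquad \frac{\gamma^2}{u_p^2k}\to v\in[0,\infty],
\]
as is always true along a subsequence. Put $\chi:=(\kappa+\omega-1)_+$ and $\tau_0:=\sqrt{\max\{1-\chi,u\}}$.

\begin{theorem}\label{thm:flat}
Define
\[
\alpha^*:=2(1+v)\max\Big\{\tau_0+u\sqrt{\kappa-\chi},\ \ \sqrt u\,\tau_0+u\sqrt\kappa\Big\}^2 .
\]
The probability that (\ref{SDPr}) recovers $S$ tends to $1$ if $\alpha>\alpha^*$, and to $0$ if $\alpha<\alpha^*$. The same holds for (\ref{PWG}) with $\chi=0$.
\end{theorem}

We always have $\alpha^*\ge2(1-\chi)$, with equality when $u=v=0$. If $\gamma^2=o(k)$, this case can be arranged by the choice of $\rho$. The optimally tuned threshold is then
\begin{equation}\label{headline}
n\sim2k\log\min\Big\{p,\ \frac{p^2}{rk}\Big\}.
\end{equation}
It stays at the Lasso value $2k\log p$ \cite{Wai} until $r=p/k$. It then decreases linearly in $\log r$, and reaches the basis pursuit value $2k\log(p/k)$ \cite{DT} only when $r=p^{1-o(1)}$. For the sparsity $k=\lceil\sqrt p\,\rceil$ used in \cite{Dong}, the critical $\alpha$ is $\min\{2,\,3-2\omega\}$.

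For small $\rho$ the full hulls $\Hcal_T$ are not needed.

\begin{proposition}\label{prop:r1}
If $\rho\le p/r$, then Theorem \ref{thm:flat} holds for (\ref{R1}) with the same $\alpha^*$.
\end{proposition}

\begin{remark}
The simulations in \cite{Dong} are outside the regime (\ref{regime}) unless $p$ is very large: with $k=\sqrt p$ and $\alpha\ge1$, we have $n\log p>p$ for all $10\le p\le5000$. Theorem \ref{thm:flat} shows that the advantage of level one seen there disappears in the limit. Also, if $\rho$ is a constant multiple of $\sqrt n$, then $v=\infty$ whenever $\gamma^2\log p\to\infty$. So the guarantee for $\rho=\sqrt n$ quoted as Theorem 3 in \cite{Dong} does not give recovery of the true support at a constant noise level.
\end{remark}

\subsection{Signals with Gaussian entries}

When the signal has small entries, larger blocks change the exponent of the sample size.

\begin{theorem}\label{thm:amp}
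Let $\gamma=0$, $\beta_S^*\sim N(0,I_k)$ and $n=p^{\sigma+o(1)}$ with $\kappa<\sigma<1$. Put
\[
\sigma^*:=\min\Big\{3\kappa,\ \frac{3\kappa+1-\omega}{2}\Big\}.
\]
If $\sigma>\sigma^*$ and $\rho\le p/r$, then w.h.p.\ (\ref{SDPr}) recovers $S$. If $\sigma<\sigma^*$, then for any choice of $\rho$, w.h.p.\ it does not.
\end{theorem}

Thus blocks of size $p^{1-o(1)}$ lower the threshold from $k^3$ to $k^{3/2}$, but no further, while basis pursuit needs only $O(k\log p)$ observations. We have not closed the factor $\log^2p$ between the two parts of Theorem \ref{thm:main}, and we do not treat $n$ or $r$ proportional to $p$.

\section*{Appendix}

We use the following standard facts.
\begin{itemize}
\item With probability at least $1-2e^{-t^2/2}$, the singular values of an $N\times\ell$ standard Gaussian matrix, $\ell\le N$, are within $\sqrt\ell+t$ of $\sqrt N$ \cite{DS}.
\item A chi-square variable with $N$ degrees of freedom is within $2\sqrt{Nt}+2t$ of $N$ with probability at least $1-2e^{-t}$ \cite{LM}.
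\item A coordinate of a uniform unit vector in $\Rbb^N$ exceeds $\sqrt{2t/N}$ in absolute value with probability at most $2e^{-t}$.
\item The unit sphere of $\Rbb^\ell$ has a $1/4$-net of size at most $9^\ell$. The norm of a bilinear or quadratic form is at most twice its largest absolute value on such nets.
\end{itemize}
Constants $C$ may change from line to line. We write $d(V):=\sum_{i\in V}d_i$.

For a feasible $(z,b,B)$, let $\Lcal$ be the linear functional that sends $1,\zeta,\beta,\beta\beta^T$ to $1,z,b,B$. It is nonnegative on two kinds of expressions: quadratics in $\beta$ that are nonnegative everywhere, and expressions in at most $r$ indices that are nonnegative at integer points. Put $h:=\beta-b^*$. Expanding $f$ shows that the objective value minus $f(b^*)$, divided by $\rho$, equals
\begin{equation}\label{gap}
\mathrm{gap}:=\Lcal\Big[h^TQh-2\sum_{j\notin S}a_jh_j\Big].
\end{equation}
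Define
\[
\xi_i:=1-\zeta_i,\quad\psi_i:=-\lambda\xi_i\quad(i\in S),\qquad
\xi_j:=\zeta_j,\quad\psi_j:=\lambda\xi_j-2a_jh_j\quad(j\notin S).
\]
Since $e^Tz\le k$,
\begin{equation}\label{gap2}
\mathrm{gap}\ge\Lcal\Big[h^TQh+\sum_{i=1}^p\psi_i\Big].
\end{equation}

\subsection*{Proof of Theorem \ref{thm:main}(a)}

\begin{lemma}\label{lem:scalar}
Let $0<\varepsilon\le1/2$, $\theta\ge0$, $\vartheta>0$ and $\theta+\vartheta\ge d_i/(1-\varepsilon)$. At every integer point and for every real $x$,
\[
\theta(h_i+x)^2+\vartheta h_i^2+\psi_i\ \ge\ \xi_i\big(\varepsilon\lambda-4\sqrt{\lambda d_i}\,|x|\big).
\]
\end{lemma}
\begin{proof}
If $\xi_i=0$, then $\psi_i=0$ and the claim is clear. Let $\xi_i=1$, $d':=d_i/(1-\varepsilon)$ and $\bar h:=h_i+\theta x/(\theta+\vartheta)$. Then $|\bar h-h_i|\le|x|$, and by convexity the first two terms sum to at least $d'\bar h^2$.

If $i\notin S$, then $a_i^2=\lambda d_i$, so $d'\bar h^2-2a_i\bar h\ge-(1-\varepsilon)\lambda$. The left side is thus at least $\varepsilon\lambda-2|a_i||x|$. If $i\in S$, then $h_i=-a_i$ and $a_i^2=\lambda/d_i$. The left side is at least
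$d'(a_i^2-2|a_i||x|)-\lambda=(\varepsilon\lambda-2\sqrt{\lambda d_i}|x|)/(1-\varepsilon)$.
\end{proof}

Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the range of $X_S$. Then $Z:=O^TX_{S^c}$ is standard Gaussian with $n-k$ rows. Define $G\in\Rbb^{p\times p}$ to have zero columns on $S$ and
\[
G_{S,S^c}:=(X_S^TX_S)^{-1}X_S^TX_{S^c},\qquad G_{S^c,S^c}:=Z^TZ/(n-k)-I .
\]

\begin{lemma}\label{lem:G}
W.h.p.\ the following hold, with $\mu:=C\log p/n$ and $C$ absolute.
\begin{enumerate}
\item[(i)] $\|G_{A,L}\|^2\le\mu(|A|+|L|)$ for all index sets $A,L$ with $|A|\le n/\log p$.
\item[(ii)] $\|Xh\|^2\ge(1-o(1))\,n\,\|(h+Gh)_V\|^2$ for all $h$ and all $V$ with $|V|\le m/\log p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s_0:=\lfloor n/\log p\rfloor$. The singular values of $X_S$ are $(1+o(1))\sqrt n$. Given $X_S$, for $A\subseteq S$ the columns of $G_{A,S^c}$ are independent centered Gaussian vectors with covariance at most $(2/n)I$. The singular value bound with $t=C\sqrt{(|A|+|L|)\log p}$ and a union bound give (i) for such $A$.

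The same bound applied to column submatrices of $Z$ gives
\begin{equation}\label{rip}
\|G_{J,J}\|\le C\sqrt{|J|\log p/n}\qquad\text{for all }J\subseteq S^c,\ |J|\le2s_0 .
\end{equation}
This gives (i) for $A\subseteq S^c$ and $|L|\le s_0$. Squared operator norms are subadditive over blocks of rows or columns. So (i) follows in general by splitting $A$ along $S$, and a larger $L$ into at most $2|L|/s_0$ pieces of size at most $s_0$.

For (ii), note that $\|Xh\|^2=\|X_S(h+Gh)_S\|^2+\|Zh_{S^c}\|^2$. With $J=V\setminus S$ we have $(h+Gh)_J=Z_J^TZh_{S^c}/(n-k)$. Finally $\|Z_J\|^2\le(1+o(1))n$ by (\ref{rip}), because $m=o(n)$.
\end{proof}

Set $\varepsilon:=\eta/10$, $\vartheta:=1-3\varepsilon$, $V:=\{i:d_i>1-\eta/2\}$ and $\Delta:=d(V)$. On $V$ we have $1/2\le d_i\le(2/\eta)(d_i-1+\eta)$. Hence
\[
|V|\le2\Delta\le\frac{4c\,m}{\eta\log p}.
\]
Let $J:=V\setminus S$ and $U:=(S\cup V)^c$. Let $R$ be a uniformly random subset of $U$ of size $r-|V|$, and put $q:=|U|/|R|$. For large $p$ we have $|V|\le r/2$, so $1\le q\le2p/r$. Choose $c$ so small that $|V|\le m/\log p$ and
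\begin{equation}\label{small}
q\mu\Delta\le\varepsilon^2/12 .
\end{equation}
For $i\in V$ put $\theta_i:=(d_i/(1-\varepsilon)-\vartheta)_+$. Then $\theta_i\le2d_i$, and the hypothesis on $\max_id_i$ gives $\theta_i\le\vartheta n/\rho$.

Define $\phi:=G_{V,J}h_J+qG_{V,R}h_R$ and
\[
P_R:=\sum_{i\in V}\big[\theta_i(h_i+\phi_i)^2+\vartheta h_i^2+\psi_i\big]+\varepsilon\|h_J\|^2+q\varepsilon\sum_{l\in R}(h_l^2+\lambda\xi_l).
\]
This expression involves only the $r$ indices in $V\cup R$.

\emph{Step 1: $P_R\ge0$ at integer points.} Let $A:=\{i\in V:\xi_i=1\}$ and $L:=\{l\in R:\xi_l=1\}$. By Lemma \ref{lem:scalar} and Cauchy--Schwarz, the first sum is at least $\varepsilon\lambda|A|-4\sqrt{\lambda\Delta}\,\|\phi_A\|$. The vectors $h_J$ and $h_R$ are supported on $A$ and $L$ respectively, so Lemma \ref{lem:G}(i) gives
\[
\|\phi_A\|\le\sqrt{2\mu|A|}\,\|h_J\|+q\sqrt{\mu(|A|+|L|)}\,\|h_R\| .
\]
By the arithmetic-geometric mean inequality and (\ref{small}),
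\begin{align*}
4\sqrt{\lambda\Delta}\,\|\phi_A\|&\le\varepsilon\|h_J\|^2+q\varepsilon\|h_R\|^2+\frac{\lambda\mu\Delta}{\varepsilon}\big(8|A|+4q(|A|+|L|)\big)\\
&\le\varepsilon\|h_J\|^2+q\varepsilon\|h_R\|^2+\varepsilon\lambda(|A|+|L|).
\end{align*}
Hence $P_R\ge0$ at integer points, and so $\Lcal P_R\ge0$.

\emph{Step 2: averaging over $R$.} For sampling without replacement,
\begin{equation}\label{sample}
\Ebb\Big[q\sum_{l\in R}x_l\Big]=\sum_{l\in U}x_l,\qquad \mathrm{Var}\Big[q\sum_{l\in R}x_l\Big]\le q\sum_{l\in U}x_l^2 .
\end{equation}
Lemma \ref{lem:G}(i) gives $G_{il}^2\le2\mu$. Using Lemma \ref{lem:G}(ii) and (\ref{small}), we get for every $h$
\[
\Ebb\sum_{i\in V}\theta_i(h_i+\phi_i)^2\le\sum_{i\in V}\theta_i(h+Gh)_i^2+4q\mu\Delta\|h\|^2\le\rho^{-1}\|Xh\|^2+\varepsilon\|h\|^2 .
\]
Therefore
\[
0\le\Ebb\,\Lcal P_R\le\Lcal\Big[\rho^{-1}\|Xh\|^2+2\varepsilon\|h\|^2+\sum_{i\in V}(\vartheta h_i^2+\psi_i)+\varepsilon\lambda\sum_{l\in U}\xi_l\Big].
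\]
For $i\notin V$ we have $d_i/(1-\varepsilon)\le\vartheta$, so Lemma \ref{lem:scalar} with $\theta=x=0$ gives $\Lcal[\vartheta h_i^2+\psi_i]\ge\varepsilon\lambda\Lcal\xi_i\ge0$. Adding these inequalities and using (\ref{gap2}),
\[
\mathrm{gap}\ge\varepsilon\,\Lcal\|h\|^2=\varepsilon\big(\|b-b^*\|^2+\tr(B-bb^T)\big).
\]
So the gap is nonnegative, and it vanishes only if $b=b^*$ and $B=b^*b^{*T}$. In that case $z_iB_{ii}\ge b_i^2>0$ forces $z_S=e$, and hence $z=z^*$. \qed

\subsection*{Proof of Theorem \ref{thm:main}(b)}

Let $I_V$ be the diagonal projector onto the coordinates in $V$. Say that $K\succeq0$ \emph{covers} $V$ if $x^TKx\ge\|x_V\|^2$ for every $r$-sparse $x$.

\begin{lemma}\label{lem:kernel}
There is $C_1=C_1(\eta)$ such that w.h.p.\ every $V$ is covered by some $K$ with
\[
XK=0,\qquad\tr K\le(1+\eta)|V|+C_1m\log p .
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the projector onto the row space of $X$. Put $\delta:=n/p$, $N:=I-\Pi$, $\Gamma:=\Pi-\delta I$ and $s_1:=\min\{r,\lfloor n/\log p\rfloor\}$. For a fixed unit vector $x$, $\|\Pi x\|^2$ is distributed as the share of the first $n$ coordinates in the squared norm of a Gaussian vector. Hence, for $1\le t=o(p)$,
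\begin{equation}\label{beta}
\mathbb P\big(|x^T\Gamma x|>C(\sqrt{nt}+t)/p\big)\le4e^{-t}.
\end{equation}
Let $\mathcal N_\ell$ be a union of $1/4$-nets of the unit spheres of all $\ell$-dimensional coordinate subspaces, with $|\mathcal N_\ell|\le(9p)^\ell$. Applying (\ref{beta}) on $\mathcal N_r$ with $t=Cr\log p$ shows that w.h.p.
\begin{equation}\label{half}
x^TNx\ge\|x\|^2/2\qquad\text{for all $r$-sparse }x .
\end{equation}
Applying it on $\mathcal N_{s_1}$ with $t=Cs_1\log p\le Cn$ shows that w.h.p.\ every $x\in\mathcal N_{s_1}$ satisfies $|x^T\Gamma x|\le C\sqrt{nr\log p}/p$ and $\|\Pi x\|^2\le C\delta$.

Write $\Gamma x=(x^T\Gamma x)x+x'$. Then $x'$ is the component of $\Pi x$ orthogonal to $x$, so $\|x'\|\le\|\Pi x\|$. By rotation invariance its direction is uniform in $x^\perp$. A union bound shows that w.h.p.\ $|\tilde x^Tx'|\le C\sqrt\delta\sqrt{r\log p/p}$ for all $x\in\mathcal N_{s_1}$ and $\tilde x\in\mathcal N_r$. Consequently
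\[
\|\Gamma_{A,T}\|^2\le C\,nr\log p/p^2\qquad\text{whenever }|A|\le s_1,\ |T|\le r .
\]
Split $V$ into at most $1+|V|/s_1$ pieces of size at most $s_1$. By (\ref{regime}), $m\log p=o(s_1)$. So $\Omega:=\max_{|T|\le r}\|\Gamma_{V,T}\|^2$ satisfies
\[
p\,\Omega\le Cm\log p\,(1+|V|/s_1)\le Cm\log p+o(1)|V| .
\]
Let $\varepsilon:=\eta/2$. Since $(1-\delta)x=Nx+\Gamma x$, every $r$-sparse $x$ satisfies
\[
(1-\delta)^2\|x_V\|^2\le(1+\varepsilon)\|(Nx)_V\|^2+(1+1/\varepsilon)\,\Omega\,\|x\|^2 .
\]
By (\ref{half}), the matrix
\[
K:=(1-\delta)^{-2}\big[(1+\varepsilon)NI_VN+2(1+1/\varepsilon)\,\Omega\,N\big]
\]
covers $V$. It satisfies $XK=0$, and its trace is at most $(1-\delta)^{-2}[(1+\varepsilon)|V|+2(1+1/\varepsilon)p\Omega]$. This gives the stated bound for large $p$.
\end{proof}

We work on the event of Lemma \ref{lem:kernel}, and on the event $\max_i\|X_i\|^2\le(1+\eta)n$. Call a side, $S$ or $S^c$, \emph{bad at $\lambda$} if it contains an index with $d_i>(1+\eta)(1+n/\rho)$, or if the sum of $(d_i-1-\eta)_+$ over it exceeds $C_1m\log p$.

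A bad side contains a set $V$, on which $d_i>0$, that is covered by some $K$ with
\begin{equation}\label{cheap}
\langle Q,K\rangle<d(V).
\end{equation}
In the first case take $V=\{i\}$ and $K=I_V$. In the second let $V$ consist of the indices on that side with $d_i>1+\eta$, and take $K$ from Lemma \ref{lem:kernel}, for which $\langle Q,K\rangle=\tr K$.

Suppose that the conclusion of (b) fails with $C=2C_1$. Then at every $\lambda$ some side is bad. The values of $\lambda$ at which a given side is bad form an open set. The side $S$ is not bad for small $\lambda$, and $S^c$ is not bad for large $\lambda$. Since $(0,\infty)$ is connected, both sides are bad at some common $\lambda$. Let $(V,K)$ and $(V',K')$ satisfy (\ref{cheap}) for this $\lambda$, with $V\subseteq S$ and $V'\subseteq S^c$.

For small $t>0$, draw a random integer point by making at most one change to $(z^*,b^*)$:
\begin{itemize}
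\item for $i\in V$, with probability $t\,d_i/d(V)$, set $\zeta_i=\beta_i=0$;
\item for $j\in V'$, with probability $t\,d_j/d(V')$, set $\zeta_j=1$ and $\beta_j=\lambda/a_j$.
\end{itemize}
Put $z:=\Ebb\zeta$ and $b:=\Ebb\beta$. Then $e^Tz=k$ and $b-b^*=O(t)$. The changed coordinate $i$ always has $h_i^2=\lambda/d_i$, so
\[
\mathrm{Cov}(\beta)\preceq\Ebb\,hh^T=t\lambda\Big(\frac{I_V}{d(V)}+\frac{I_{V'}}{d(V')}\Big).
\]
Define
\[
B:=bb^T+t\lambda\Big(\frac K{d(V)}+\frac{K'}{d(V')}\Big).
\]
Then $B\succeq bb^T$, and $B_{TT}\succeq\Ebb\,\beta_T\beta_T^T$ for all $|T|\le r$. By Lemma \ref{lem:rec}, $(z,b,B)$ is feasible. Since $\sum_{j\notin S}a_jb_j=t\lambda$, (\ref{gap}) gives
\[
\mathrm{gap}=t\lambda\Big(\frac{\langle Q,K\rangle}{d(V)}+\frac{\langle Q,K'\rangle}{d(V')}-2\Big)+O(t^2).
\]
This is negative for small $t$ by (\ref{cheap}), so $S$ is not recovered. \qed

\subsection*{Proof of Theorem \ref{thm:flat}}

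In the rest of the appendix, $o(\cdot)$ and $O(\cdot)$ are understood in probability.

\begin{lemma}\label{lem:law}
Let $k\to\infty$ and $k=o(n)$. Let $\beta_S^*\ne0$ be deterministic, and put $\hat\beta:=\beta_S^*/\|\beta^*\|$ and $s^2:=(\gamma^2+u_p^2\|\beta^*\|^2)/n$. Then
\[
\frac{a_S}{1-u_p}=\beta^*_S+o(s\sqrt k)\,\hat\beta+(1+o(1))\,s\sqrt k\,\varphi,\qquad
\frac{a_{S^c}}{1-u_p}=(1+o(1))\frac{s}{u_p}\,g_{S^c},
\]
where the error terms are scalars, $\varphi$ is uniform on the unit sphere of $\hat\beta^\perp$, and $g_{S^c}$ is standard Gaussian.
\end{lemma}
\begin{proof}
Let $x:=u_pX\beta^*+\gamma g_0$, so that $\|x\|=(1+o(1))ns$. Since $(1-u_p)\rho=u_pn$, the normal equations give
\[
(X_S^TX_S+\rho I)\big(b^*_S-(1-u_p)\beta_S^*\big)=X_S^Tx-u_pn\beta_S^* .
\]
The component of the right side along $\hat\beta$ is a sum of $n$ independent centered terms of variance at most $2ns^2$, so it is $O(ns)$. Given $x$, the orthogonal component is Gaussian with covariance $\|x\|^2I$ on $\hat\beta^\perp$, so its norm is $(1+o(1))ns\sqrt k$. The matrix on the left is $(n+\rho)(I+o(1))$ in operator norm, and $n+\rho=n/(1-u_p)$. This gives the two coefficients in the first formula. The direction $\varphi$ is uniform because the law of $b_S^*$ is invariant under rotations that fix $\hat\beta$.

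Next, $y-Xb^*=x-X_S(b_S^*-(1-u_p)\beta_S^*)$, and the last term has norm $O(s\sqrt{nk})=o(ns)$. So the residual has norm $(1+o(1))ns$. It is independent of $X_{S^c}$, and $n/\rho=(1-u_p)/u_p$. The second formula follows.
\end{proof}

Realize $\varphi$ as the normalized projection of a standard Gaussian vector $g_S$. Rescaling $a$ only rescales $\lambda$, so in computing $d$ we may divide $a$ by $(1-u_p)(s/u_p)\sqrt{2\log p}$. After a change of signs in $g_S$, Lemma \ref{lem:law} gives, uniformly in the indices,
\[
|a_i|=|w+u\bar g_i|+o(1)\quad(i\in S),\qquad|a_j|=|\bar g_j|+o(1)\quad(j\notin S),
\]
where $\bar g:=g/\sqrt{2\log p}$ and $w:=\sqrt{\alpha/(2(1+v))}$. The condition $\alpha>\alpha^*$ reads
\[
w>w^*:=\max\{\tau_0+u\sqrt{\kappa-\chi},\ \sqrt u\,\tau_0+u\sqrt\kappa\}.
\]
Note that (\ref{regime}) holds, that $1+n/\rho=1/u_p$, and that $m=p^{\kappa+\omega-1+o(1)}$. Below, $\varepsilon$ and $\eta$ are small constants.

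\emph{Recovery for $w>w^*$.} Choose $\tau>\tau_0$ with $w>\max\{\tau+u\sqrt{\kappa-\chi},\sqrt u\,\tau+u\sqrt\kappa\}$, and let $\lambda=\tau^2$. Call $j\notin S$ exceptional if $|\bar g_j|>\sqrt{1-\chi}+\varepsilon$, and $i\in S$ exceptional if $|\bar g_i|>\sqrt{\kappa-\chi}+\varepsilon$. All other indices have $d_i\le1-\eta$. Since $\mathbb P(|\bar g_i|>x)\le2p^{-x^2}$, Markov's inequality shows that w.h.p.\ there are at most $p^{\chi-\varepsilon^2/2}$ exceptional indices. In particular there are none if $\chi=0$.

The largest $|\bar g_i|$ is at most $1+o(1)$ on $S^c$, and at most $\sqrt\kappa+o(1)$ on $S$. Thus
\[
\max_id_i\le\max\Big\{\frac1{\tau^2},\ \frac{\tau^2}{(w-u\sqrt\kappa)^2}\Big\}+o(1).
\]
The constant on the right is finite, and its product with $u$ is less than one. So the first condition of Theorem \ref{thm:main}(a) holds. The sum in the second condition is zero if $\chi=0$, and is $O(p^{\chi-\varepsilon^2/2})=o(m/\log p)$ if $\chi>0$. Hence $S$ is recovered.

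\emph{Failure for $w<w^*$.} If $S$ is recovered, Theorem \ref{thm:main}(b) gives $\lambda=\tau^2$ such that $u_pd_i\le1+\eta$ for all $i$, and at most $N_0:=Cm\log p/\eta$ indices have $d_i>1+2\eta$. Here $N_0\le p^{\chi+o(1)}$, and $N_0=o(k)$ because $r\log^2p=o(p)$.

For fixed $x\ge0$, the probability that $|\bar g_i+x|\le\varepsilon$ is at least $p^{-(x-\varepsilon)_+^2-o(1)}$, and it tends to one if $x=0$. By binomial concentration, w.h.p.\ this event occurs
\begin{itemize}
\item for more than $N_0$ indices in $S^c$ if $x\le\sqrt{1-\chi}$, and for at least one if $x\le1$;
\item for more than $N_0$ indices in $S$ if $x\le\sqrt{\kappa-\chi}$, and for at least one if $x\le\sqrt\kappa$.
\end{itemize}
On $S^c$ take $x=\sqrt{1-\chi}$ and $x=1$. This gives $\tau\sqrt{1+2\eta}\ge\tau_0-3\varepsilon$. On $S$ take the $x$ that minimizes $|w-ux|$ in each of the two ranges. This gives
\[
\frac{\tau}{\sqrt{1+2\eta}}\le(w-u\sqrt{\kappa-\chi})_++2\varepsilon,\qquad
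\frac{\sqrt{u_p}\,\tau}{\sqrt{1+2\eta}}\le(w-u\sqrt\kappa)_++2\varepsilon .
\]
Suppose that the probability of recovery does not tend to zero. Eliminating $\tau$, and letting first $p\to\infty$ and then $\varepsilon,\eta\to0$, we get
\[
\tau_0\le(w-u\sqrt{\kappa-\chi})_+,\qquad\sqrt u\,\tau_0\le(w-u\sqrt\kappa)_+ .
\]
As $\tau_0>0$, these imply $w\ge w^*$, a contradiction.

Finally consider (\ref{PWG}). When $\chi=0$, the recovery argument gives $\max_id_i<1$, so Theorem \ref{thm:old} applies. Failure follows from the case $r=1$ and Proposition \ref{prop:dom}. \qed

\subsection*{Proof of Proposition \ref{prop:r1}}

Failure for $\alpha<\alpha^*$, and recovery for $\alpha>\alpha^*$ when $\chi=0$, follow from Theorem \ref{thm:flat} and Proposition \ref{prop:dom}. Let $\alpha>\alpha^*$ and $\chi>0$. Then $u_p\le\rho/n\le1/m$, so $u=0$. We return to the original scale of $a$. The recovery argument above gives a deterministic $\lambda$ such that w.h.p.\ the set $J:=\{i:d_i>1-\eta\}$ lies in $S^c$, and $\Delta:=d(J)=o(m/\log p)$.

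Let $P$ be the projector onto the orthogonal complement of the span of $y$ and the columns of $X_S$. Its rank $n'$ is at least $n-k-1$. Condition on $X_S$, $y$ and $(I-P)X_{S^c}$. This fixes $a$ and $J$, while $PX_{S^c}$ remains standard Gaussian in the range of $P$. Put $x:=X^TPX_Ja_J/n'$. Then $x_S=0$, and for $l\notin S$
\[
x_l-a_l1_{l\in J}=a_l1_{l\in J}\big(\|PX_l\|^2/n'-1\big)+X_l^TPX_{J\setminus l}\,a_{J\setminus l}/n' .
\]
Since $\|a_J\|^2=\lambda\Delta$, Gaussian and chi-square tail bounds show that w.h.p., for all $l\notin S$ and all $h$,
\begin{equation}\label{xbounds}
(x_l-a_l1_{l\in J})^2\le\frac{C\lambda\Delta\log p}n=o\Big(\frac{\lambda r}p\Big),\qquad
(x^Th)^2\le\frac{2\lambda\Delta}n\|Xh\|^2\le o(\lambda)\frac{\|Xh\|^2}\rho .
\end{equation}
The last step uses $\rho/n\le1/m$.

Draw $R$ and define $q$ as in the proof of Theorem \ref{thm:main}(a), with $V=J$. Let $\tilde x$ equal $x$ on $J$, $qx$ on $R$, and zero elsewhere. By (\ref{sample}) and (\ref{xbounds}), $\Ebb\tilde x=x$ and $\Ebb(\tilde x^Th)^2\le o(\lambda)\,h^TQh$. Test the matrix in (\ref{R1}) for $T=J\cup R$ against the vector $(\eta\lambda/2,\,-\tilde x_T)$, and average over $R$. As $h=\beta$ on $T$, this yields
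\[
2\Lcal[x^Th]\le\frac{\eta\lambda}2\sum_{j\notin S}\Lcal\xi_j+o(1)\,\Lcal[h^TQh].
\]
Substituting into (\ref{gap2}) and using $Q\succeq I$,
\[
\mathrm{gap}\ge\Lcal\Big[(1-o(1))\|h\|^2-\lambda\sum_{i\in S}\xi_i+\sum_{j\notin S}\big((1-\tfrac\eta2)\lambda\xi_j-2(a_j-x_j)h_j\big)\Big].
\]
At integer points, $\lambda\xi_i\le d_ih_i^2\le(1-\eta)h_i^2$ for $i\in S$. For $j\notin S$, (\ref{xbounds}) gives $(a_j-x_j)^2\le(1-\eta+o(1))\lambda$, so the $j$-th summand is at least $-(1-\eta/2+o(1))h_j^2$. Each of these inequalities involves one index, and therefore holds under $\Lcal$. Hence $\mathrm{gap}\ge(\eta/2-o(1))\Lcal\|h\|^2\ge0$. \qed

\subsection*{Proof of Theorem \ref{thm:amp}}

The law of $b_S^*$ is now invariant under all rotations. So $a_S=\|b^*\|\,g_S/\|g_S\|$ with $g_S$ standard Gaussian. Conditionally on $\beta^*$, Lemma \ref{lem:law} gives $\|b^*\|=(1+o(1))(1-u_p)\|\beta^*\|$, and $s/u_p=\|\beta^*\|/\sqrt n$. After rescaling, for any $\rho$,
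\[
a_S=g_S,\qquad a_{S^c}=(1+o(1))\sqrt{k/n}\;g_{S^c}.
\]
The variables $g_i^{-2}$ have tails of order $t^{-1/2}$. Hence their maximum and their sum over $S$ are both $k^{2+o(1)}$. We apply Theorem \ref{thm:main} with $\eta=1/2$ and $m=p^{\omega+\sigma-1+o(1)}$.

Let $\sigma>\sigma^*$, and take $\lambda=8k\log p/n$. W.h.p.\ $d_j\le1/2$ for all $j\notin S$, and $d(S)=p^{3\kappa-\sigma+o(1)}$. If $\sigma>3\kappa$, then $d_i\le1/2$ for all $i$. Otherwise $3\kappa-\sigma<\omega+\sigma-1$, so $d(S)=o(m/\log p)$, while $m\le n/\rho$. In both cases the conditions of part (a) hold.

Let $\sigma<\sigma^*$. W.h.p.\ a positive fraction of the indices $j\notin S$ have $d_j\ge2$ for every $\lambda\le k/n$. For every $\lambda>k/n$ we have $\max_{i\in S}d_i\ge p^{3\kappa-\sigma-o(1)}$, and $3\kappa-\sigma>(\omega+\sigma-1)_+$. In both cases $\sum_i(d_i-3/2)_+>Cm\log p$. By part (b), $S$ is not recovered. \qed

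\end{document}
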